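\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Fcal{\mathcal F}
\def\Acal{\mathcal A}
\def\Ecal{\mathcal E}
\def\Tcal{\mathcal T}

\begin{document}
\title{Treatment Effects Estimation by Nonnegative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching, inverse probability weighting and many balancing methods give each control a nonnegative weight chosen without looking at outcomes. The weights of Yu and Wang attain the minimax rate for the average treatment effect on the treated once the control covariates are made uniform, but they can be negative. We ask what nonnegativity costs in their model. Let $d$ be the dimension and $s$ the sum of the smoothness levels of the response function and the treated density. Under strict overlap, the cost is polynomial in the sample size if and only if $2<s<d/2$. In this range, no nonnegative weights have root mean square error of smaller order than $n^{-(2d+(d+4)s)/(d^2+6d+4s)}$. We construct weights that attain this rate whenever the density has smoothness at least $1/4$. Thus nonnegative weights, unlike nonnegative kernels, keep improving beyond two derivatives. If the treated density may approach zero and $d\ge 11$, nonnegativity can rule out root-$n$ consistency even when $s>d/2$.
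\end{abstract}

\section{Introduction}

A weighting analysis of an observational study replaces the missing outcomes of the treated group by a weighted average of control outcomes. Two properties make such an analysis easy to defend. The weights can be fixed before any outcome is seen \citep{rubin2008}. They can also be kept nonnegative, so that the estimate stays within the range of the data \citep{robins2007,benmichael2021}. Matching, inverse probability weighting, entropy balancing \citep{hainmueller2012} and stable balancing weights \citep{zubizarreta2015} have both properties.

\citet{yu2020} showed that the first property is compatible with optimal accuracy. Their method, weighting by a uniform transformer (WUNT), maps the control covariates to a uniform distribution and uses an undersmoothed estimate of the treated density as the weight. Suppose the transformer is known, the response function and the treated density have smoothness $\alpha$ and $\beta$, and $s=\alpha+\beta$. Then WUNT attains the minimax root mean square error
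\begin{equation}\label{eq:signed}
n^{-e_0}+n^{-1/2},\qquad e_0=\frac{2s}{d+2s},
\end{equation}
a rate that goes back to \citet{robins2008,robins2009}. However, WUNT uses a higher-order kernel. When $s<d/2$, its bandwidth is far below the spacing of the sample, so the negative values of the kernel do not average out and become large negative weights. Are these negative weights necessary, and how well can one do without them?

Two answers suggest themselves. Nonnegative kernels have bias of order $h^2$ at bandwidth $h$, so the exponent might stop at $4/(d+4)$. On the other hand, nonlinear corrections give nonnegative density estimators with bias of higher order \citep{jones1995,hall1999}, so there might be no loss at all. We show that both answers are wrong. Under strict overlap, nonnegativity leaves the exponent unchanged when $s\le2$ or $s\ge d/2$. In between, every nonnegative weighting method has error at least of order
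\begin{equation}\label{eq:plus}
n^{-e_+},\qquad e_+=\frac{2d+(d+4)s}{D},\qquad D=d^2+6d+4s.
\end{equation}
This is polynomially slower than \eqref{eq:signed}. We attain it for all $\beta\ge1/4$, and for some smaller $\beta$, by reweighting the \emph{treated} units before applying WUNT with a nonnegative kernel. For the remaining $\beta$, our upper and lower exponents differ by less than $1/\{4(d+4)\}$.

Earlier work on the sign of the weights mostly concerns particular estimators. Nearest neighbor matching has bias of order $n^{-2/d}$ for smooth models \citep{abadie2006,viel2025}, which \citet{holzmann2024} reduce by local polynomial fits with signed weights. \citet{arbour2026} penalize negative weights and bound the resulting error. We know of no earlier lower bound for all nonnegative weights in this model. The closest result in form is that of \citet{aronow2026} on variance estimation with an unknown rough design density. They also combine very close pairs with a correction at a coarser scale, and their exponent reads $(s+2)/(d+4)$ in our notation with $\alpha=\beta$. Their obstacle is the unknown design. Here the control density is known, the obstacle is the sign constraint, and $e_+$ is strictly larger than $(s+2)/(d+4)$.

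Section~\ref{sc:setting} defines the problem and explains where the new exponent comes from. Section~\ref{sc:method} constructs the weights, and Section~\ref{sc:theory} states the results. Complete proofs are given in the Supplement, which follows the references.

\section{Problem Setting and Weighting Methods}\label{sc:setting}

\subsection{Problem Setting and Notations}

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of covariates, a binary treatment and an outcome, with $\PP(Z=1)=p\in(0,1)$ fixed. We take the uniform transformer as known and work in the transformed coordinates. Thus $X$ is uniform on $\Omega=[0,1]^d$ given $Z=0$, and has an unknown density $f$ given $Z=1$. Put $\mu(x)=\EE(Y\mid X=x,Z=0)$. Under ignorability, the average treatment effect on the treated is $\EE(Y\mid Z=1)-\mu_{CT}$, where
$$
\mu_{CT}=\int_\Omega\mu f=\langle\mu,f\rangle .
$$
The first term is estimated by a sample mean, so we study $\mu_{CT}$.

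Write $\|u\|_{C^m}=\max_{|k|\le m}\|\partial^ku\|_\infty$. The H\"older norm $\|u\|_{\gamma,\mathcal H}$ is $\|u\|_{C^{\lfloor\gamma\rfloor}}$ plus the largest H\"older constant, of exponent $\gamma-\lfloor\gamma\rfloor$, of a derivative of order $\lfloor\gamma\rfloor$. Fix $\alpha,\beta,\sigma>0$, $M>1$ and $\kappa\in[0,1)$. Let $\Fcal^\kappa$ be the class of distributions with
$$
\|\mu\|_{\alpha,\mathcal H}\le M,\quad \|f\|_{\beta,\mathcal H}\le M,\quad f\ge\kappa,\quad f>0,\quad {\rm Var}(Y\mid X,Z=0)\le\sigma^2 .
$$
The class $\Fcal^0$ is that of \citet{yu2020}, and $\kappa>0$ is strict overlap. Positive constants $c,C$ may depend on these fixed parameters, but not on $n$ or on the distribution.

\subsection{Nonnegative Weighting Methods}

A \emph{nonnegative weighting rule} is a measurable map from the design $(X_j,Z_j)_{j\le n}$ to weights $w_i\ge0$, with $w_i=0$ for treated units. It gives the estimator $\hat\mu_{CT}=\sum_iw_iY_i$. We study
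$$
R_n^+(\Fcal)=\inf_{w}\ \sup_{F\in\Fcal}\ \big\{\EE(\hat\mu_{CT}-\mu_{CT})^2\big\}^{1/2},
$$
where the infimum is over all such rules. A rule may depend on the design in any way and may use all the fixed parameters. Randomization does not help, by Jensen's inequality. Our lower bounds do not require the weights to sum to one, while the weights we construct do. Excluding outcomes from the weights is essential to the question, since any number in the range of the outcomes is a convex combination of them.

\subsection{A Warm-Up Calculation}

The following calculation is only a heuristic. Let $2<s<d/2$, and scale the weights to have mean one. If controls receive weight from treated units within distance $h\ll n^{-1/d}$, about $n^2h^d$ pairs are used and the standard deviation is $n^{-1}h^{-d/2}$. A nonnegative kernel has second moment $h^2$, which a higher-order kernel would cancel by a negative lobe.

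A nonlinear rule can imitate such a lobe by lowering a control's weight when another treated unit lies within distance $r$. This happens with probability about $nr^d$, and the weight cannot fall below zero. The lobe therefore has mass at most $nr^d$ and second moment at most $nr^{d+2}$. Cancellation requires
\begin{equation}\label{eq:capacity}
h^2\lesssim nr^{d+2}.
\end{equation}
Oscillations of $\mu$ and $f$ on scales below $r$ remain uncorrected and leave a bias $h^2r^{s-2}$. Balancing this against $n^{-1}h^{-d/2}$, with equality in \eqref{eq:capacity}, gives \eqref{eq:plus}.

\section{Weighting with a Tilted Treated Sample}\label{sc:method}

\subsection{A Nonnegative Kernel and Its Correction}

To avoid boundary bias, we use the heat kernel of the Legendre operator
$$
\Acal=-\sum_{l=1}^d\partial_l\{x_l(1-x_l)\partial_l\}.
$$
Integration by parts shows that $\Acal$ is symmetric on $C^2(\Omega)$, with no boundary conditions. Its eigenfunctions are the orthonormal tensor Legendre polynomials $p_k$, with eigenvalues $\lambda_k=\sum_lk_l(k_l+1)$. Define
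$$
K_h(x,y)=\sum_ke^{-h^2\lambda_k}p_k(x)p_k(y),\qquad 0<h\le1,
$$
and write $K_h=e^{-h^2\Acal}$ also for the integral operator. The following properties are classical.

\begin{proposition}\label{prop:kernel}
The kernel $K_h$ is symmetric and nonnegative, $K_h1=1$, and $\iint K_h^2\le Ch^{-d}$. Moreover, $\|K_hu\|_{C^m}\le\|u\|_{C^m}$ for every integer $m\ge0$.
\end{proposition}

Fix an even integer $S>s$. Let $\Pi_j$, $j\ge j_0$, be the orthogonal projections onto the nested spaces $V_j$ of boundary-corrected wavelets on $\Omega$ \citep{cohen1993}. We choose the wavelets to be of class $C^S$ and to reproduce polynomials of degree less than $S$. For $r=2^{-J}\ge h$, set
$$
\Tcal=\sum_{l=1}^{q}\frac{(h^2\Acal)^l}{l!},\qquad L=\Pi_J\Tcal\Pi_J,\qquad G=Lf,
$$
where $q$ is the largest integer with $2q<s$. In particular, $L=0$ when $s\le2$. The operator $I+L$ approximately inverts $K_h$ on scales above $r$, so $\mu_{CT}\approx\langle K_h\mu,f+G\rangle$. It remains to represent $f+G$ by a \emph{nonnegative} measure on the treated sample.

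\subsection{Tilting the Treated Sample}

Take four disjoint groups of $m=\lfloor\sum_iZ_i/4\rfloor$ treated units, with empirical distributions $P_1,\dots,P_4$. Within the second group, take $N=\lceil\log^2n\rceil$ disjoint subgroups of size $\lfloor m/N\rfloor$, with empirical distributions $P_{2,l}$. Partition $\Omega$ into dyadic cubes $Q$ of side $\rho$, where $\rho^d\asymp n^{-1}\log^4n$. Let $\phi_Q$ be the vector of an $L^2(Q)$-orthonormal basis of the polynomials of degree less than $S$. The procedure, for $\kappa>0$, is Algorithm~\ref{ag:tilt}.

\begin{algorithm}[h]
\caption{Tilted WUNT}\label{ag:tilt}
\begin{algorithmic}[1]
\REQUIRE The design $(X_i,Z_i)_{i\le n}$ and scales $h\le r$.
\STATE Estimate $G$ by $\hat G(x)=\int L(x,y)\,dP_1(y)$.
\STATE For $x\in Q$, let $\hat f_l(x)$ be $\phi_Q(x)^\top\int_Q\phi_Q\,dP_{2,l}$ clipped to $[\kappa/2,2M]$. Estimate $1/f$ by
$$\hat g=\frac1{2M}\sum_{k=0}^N\prod_{l=1}^k\Big(1-\frac{\hat f_l}{2M}\Big).$$
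\STATE Form the signed measure $d\xi=\hat G\,dx-\hat g\hat G\,dP_3$. For $x\in Q$, put
$$\hat\Sigma_Q=\int_Q\phi_Q\phi_Q^\top dP_4,\qquad v(x)=\phi_Q(x)^\top\hat\Sigma_Q^{-1}\int_Q\phi_Q\,d\xi .$$
\STATE If every $\hat\Sigma_Q\succeq\kappa I/2$, $\|\hat g\hat G\|_\infty\le1/2$ and $\|v\|_\infty\le1/2$, set
$$d\nu=(\tfrac12+\hat g\hat G)\,dP_3+(\tfrac12+v)\,dP_4 .$$
Otherwise set $\nu=(P_3+P_4)/2$.
\STATE Put $W(x)=\int K_h(x,y)\,d\nu(y)$.
\RETURN $w_i=(1-Z_i)W(X_i)/\sum_j(1-Z_j)W(X_j)$.
\end{algorithmic}
\end{algorithm}

If a subgroup is empty or the last denominator vanishes, we weight the controls equally. With no controls, the estimate is zero. By construction $0\le\nu\le P_3+P_4$, so the weights are nonnegative.

The factor $\hat g\hat G$ is a multiplicative correction in the spirit of \citet{jones1995} and \citet{hall1999}. Their analyses concern neighborhoods that contain many observations, whereas for $s<d/2$ our $r$-neighborhoods are typically empty. The series in Step 2 estimates $1/f$ with small bias, as in higher-order influence function methods \citep{robins2008}. Step 3 balances local polynomials exactly, which multiplies the remaining error by $\rho^\alpha$. The use of separate subsamples follows \citet{newey2018}.

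\section{Theoretical Properties}\label{sc:theory}

We begin with the performance of Algorithm~\ref{ag:tilt}. In the range $2<s<d/2$, the sharp rate requires
\begin{equation}\label{eq:cond}
\beta>2\alpha(d-2s)/D .
\end{equation}
Since $2\alpha(d-2s)<2s(d-2s)\le d^2/4<D/4$, this holds for every $\beta\ge1/4$.

\begin{theorem}\label{thm:upper}
Let $\kappa>0$. For suitable $h$ and $r$, the root mean square error of Algorithm~\ref{ag:tilt} has the following bounds uniformly over $\Fcal^\kappa$.
\begin{enumerate}
\item[(a)] If $2<s<d/2$ and \eqref{eq:cond} holds, it is at most $Cn^{-e_+}$. Here $r\asymp n^{-(d+8)/D}$, and $h^2$ is a small multiple of $nr^{d+2}$.
\item[(b)] If $2<s<d/2$ and \eqref{eq:cond} fails, it is at most $C_\varepsilon n^{-e_1+\varepsilon}$ for any $\varepsilon>0$, where
$$e_1=\frac{4+(s-2)s/\alpha}{d+4}>e_+-\frac1{4(d+4)}.$$
\item[(c)] If $s<2$ or $s>d/2$, it is at most $C(n^{-e_0}+n^{-1/2})$. If $s=2$ or $s=d/2$, the same holds up to a power of $\log n$.
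\end{enumerate}
\end{theorem}

Our main result is that no other nonnegative weights improve on part (a).

\begin{theorem}\label{thm:lower}
Let $\kappa\in[0,1)$. For all $\alpha,\beta>0$, $R_n^+(\Fcal^\kappa)\ge c(n^{-e_0}+n^{-1/2})$. If $2<s<d/2$, then
$$
R_n^+(\Fcal^\kappa)\ge c\,n^{-e_+}.
$$
\end{theorem}

A comparison of indistinguishable hypotheses cannot prove this, because signed weights do better. We instead integrate by parts over the parameter, as in the van Trees inequality \citep{gill1995}. The directions of differentiation are chosen so that the score becomes a localized version of $h^2-|x-y|^2$, the quadratic test function familiar from positive linear approximation \citep{korovkin1960}. This function is positive only for close pairs, so nonnegative weights can respond to it only by concentrating on those pairs. The bound also applies to any larger model in which the control density is unknown.

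The two theorems, together with the identity
$$
e_0-e_+=\frac{d(s-2)(d-2s)}{(d+2s)D},
$$
give the following answer to our question.

\begin{corollary}
Let $\kappa>0$. Nonnegative weights attain the rate \eqref{eq:signed}, up to logarithmic factors, if and only if $s\le2$ or $s\ge d/2$. If $2<s<d/2$ and $\beta\ge1/4$, then $R_n^+(\Fcal^\kappa)\asymp n^{-e_+}$.
\end{corollary}

Under strict overlap, then, there is never a polynomial loss in dimension $d\le4$. For $d=20$ and $s=5$, the exponent is $1/3$ with signed weights and $8/27$ with nonnegative weights, against the second-order kernel exponent $1/6$. For fixed $s>2$ and large $d$, we have $e_0\sim2s/d$ and $e_+\sim(s+2)/d$. Each derivative beyond the second is worth half as much when the weights must be nonnegative.

Finally, we remove strict overlap. Regions with few treated units are harmless for signed weights, which attain \eqref{eq:signed} on all of $\Fcal^0$ \citep[Corollary 1]{yu2020}. They are not harmless for nonnegative weights.

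\begin{theorem}\label{thm:weak}
Suppose $M$ exceeds a constant depending only on $d$ and $\beta$, and
$$
s<\frac d2+\frac{(d-10)\beta}{2(d+2)}.
$$
Then $R_n^+(\Fcal^0)\ge c\,n^{-e_2}$, where
$$
e_2=\frac{2d+(d+4)s+6\beta}{D+(d+2)\beta}<\frac12 .
$$
\end{theorem}

For $d\ge11$, this range extends beyond $s=d/2$. For example, when $d=40$, $\alpha=1$ and $\beta=20$, signed weights are root-$n$ consistent, while no nonnegative weights converge uniformly at a rate faster than $n^{-0.41}$.

\section{Concluding Remarks}

With a known uniform transformer and strict overlap, negative weights are needed for the minimax exponent exactly when $2<s<d/2$. The best nonnegative weights in this range use two scales, tied together by \eqref{eq:capacity}.

Some questions remain. We have not determined the exact exponent when \eqref{eq:cond} fails, and we have no upper bound matching Theorem~\ref{thm:weak}. Algorithm~\ref{ag:tilt} uses the smoothness levels and the bounds $\kappa$ and $M$. It is designed to establish a rate, and we have not studied it numerically.

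\appendix
\section*{Supplement Material}

Throughout, $n$ is taken large; smaller $n$ affect only the constants.

\section{Proofs of Proposition~\ref{prop:kernel} and Theorem~\ref{thm:upper}}

\subsection{Kernel and Wavelet Estimates}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Symmetry, $K_h1=1$ and $\iint K_h^2=\sum_ke^{-2h^2\lambda_k}\le Ch^{-d}$ follow from the definition. For a multi-index $k$, differentiation gives $\partial^k\Acal=(\Acal_k+\lambda_k)\partial^k$, where
$$
-\Acal_k=\sum_l\big\{x_l(1-x_l)\partial_l^2+(k_l+1)(1-2x_l)\partial_l\big\}.
$$
Thus $\partial^kK_hu=e^{-h^2\lambda_k}e^{-h^2\Acal_k}\partial^ku$ for polynomials $u$.

At a point where a polynomial $u$ attains its maximum over $\Omega$, we have $-\Acal_ku\le0$. This includes boundary points, where the normal second-order coefficient vanishes and the drift points inward. By the parabolic maximum principle, $e^{-t\Acal_k}$ neither increases the maximum nor decreases the minimum of a polynomial. Since polynomials are dense in $C^m(\Omega)$, this proves the norm bound. The case $k=0$ gives $K_h\ge0$.
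\end{proof}

We use the following standard facts about the wavelet spaces \citep[see also][Section 4.3]{gine2016}. Each $V_j$ has an orthonormal basis of functions supported in cubes of side $C2^{-j}$, with bounded overlap and with derivatives of order $i\le S$ bounded by $C2^{j(d/2+i)}$. For $0\le i\le S$, it follows that
\begin{equation}\label{eq:jackson}
\|u-\Pi_ju\|_\infty\le C2^{-ji}\|u\|_{C^i},\qquad \|\Pi_ju\|_{C^i}\le C2^{ji}\|u\|_\infty .
\end{equation}
Write $u_{j_0}=\Pi_{j_0}u$ and $u_j=(\Pi_j-\Pi_{j-1})u$ for $j>j_0$. Put $\psi=K_h\mu$.

\begin{lemma}\label{lem:reg}
Let $(u,\gamma)$ be $(\mu,\alpha)$, $(\psi,\alpha)$ or $(f,\beta)$. Uniformly in $h$:
\begin{enumerate}
\item[(i)] $\|u_j\|_\infty\le C2^{-j\gamma}$;
\item[(ii)] on each cube of side $\rho$, $u$ is uniformly within $C\rho^\gamma$ of a polynomial of degree less than $S$;
\item[(iii)] $\sum_{k:\lambda_k\ge4^j}\langle u,p_k\rangle^2\le C4^{-j\gamma}$ for $j\ge0$.
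\end{enumerate}
\end{lemma}

\begin{proof}
For every $t\in(0,1]$, we can write $u=u'+u''$ with
$$
\|u'\|_\infty\le Ct^\gamma,\qquad\|u''\|_{C^S}\le Ct^{\gamma-S}.
$$
For $\mu$ and $f$, take $u''=\Pi_ju$ with $2^{-j}\asymp t$. The first bound follows from Taylor's theorem and polynomial reproduction. The second follows by summing the second inequality in \eqref{eq:jackson} over the components $u_i$, $i\le j$. For $\psi$, apply $K_h$ to the decomposition of $\mu$ and use Proposition~\ref{prop:kernel}.

Now (i) follows from \eqref{eq:jackson} with $t=2^{-j}$, and (ii) from Taylor's theorem with $t=\rho$. For (iii), take $t=2^{-j}$ and use
$$\sum_k\lambda_k^S\langle u'',p_k\rangle^2=\|\Acal^{S/2}u''\|_2^2\le C\|u''\|_{C^S}^2.\qedhere$$
\end{proof}

Let $b=\min(\beta,1)$. Let $\ell_h=\log(e/h)$ if $s=2q+2$, and $\ell_h=1$ otherwise.

\begin{lemma}\label{lem:bias}
If $s\le2$, then $|\mu_{CT}-\langle\psi,f\rangle|\le Ch^s\ell_h$. If $s>2$ and $h\le r$, then
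\begin{gather}
|\mu_{CT}-\langle\psi,f+G\rangle|\le C(h^s\ell_h+h^2r^{s-2}),\qquad \|G\|_\infty\le Ch^2r^{b-2},\label{eq:bias}\\
|L(x,y)|\le C(h/r)^2r^{-d}\,\mathbf 1\{|x-y|\le Cr\}.\label{eq:L}
\end{gather}
\end{lemma}

\begin{proof}
With $t_k=h^2\lambda_k$, the Legendre expansion gives
$$
\mu_{CT}-\langle(I+\Tcal)\psi,f\rangle=\sum_k\Big(1-e^{-t_k}\sum_{l=0}^q\frac{t_k^l}{l!}\Big)\langle\mu,p_k\rangle\langle f,p_k\rangle .
$$
The factor in parentheses lies between $0$ and $\min(1,t_k^{q+1})$. Apply Cauchy--Schwarz and Lemma~\ref{lem:reg}(iii) on each shell $4^j\le\lambda_k<4^{j+1}$. Since $s\le2q+2$, the sum is bounded in absolute value by
$$
C\sum_{j\ge0}\min\{1,(h2^j)^{2q+2}\}2^{-js}\le Ch^s\ell_h .
$$
This settles the case $s\le2$.

For $1\le l\le q$, we have
$$
\langle\Acal^l\psi,f\rangle-\langle\Acal^l\Pi_J\psi,\Pi_Jf\rangle=\sum_{\max(i,j)>J}\langle\Acal^l\psi_i,f_j\rangle .
$$
The expansion is valid because $\psi$ is smooth, so that $\sum_i\psi_i$ converges in $C^{2l}$. If $i\le j$, then $f_j\perp V_{j-1}$. By \eqref{eq:jackson} and Lemma~\ref{lem:reg}(i),
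$$
|\langle\Acal^l\psi_i,f_j\rangle|\le C2^{-j(S-2l)}\|\psi_i\|_{C^S}\|f_j\|_\infty\le C2^{j(2l-s)}2^{-(j-i)(S-\alpha)}.
$$
If $i>j$, the symmetry of $\Acal$ gives the bound $C2^{i(2l-s)}2^{-(i-j)(S-\beta)}$ in the same way. As $2l<s<S$, the sum is at most $Cr^{s-2l}$. Multiplying by $h^{2l}/l!$ and summing over $l$ proves the first bound in \eqref{eq:bias}. The second follows from
$$
\|G\|_\infty\le C\sum_{l=1}^qh^{2l}\sum_{j\le J}2^{j(2l-b)}\le Ch^2r^{b-2}.
$$
Finally, in the localized basis of $V_J$, the matrix entries of $\Tcal$ are $O((h/r)^2)$ and vanish unless the two supports meet. This proves \eqref{eq:L}.
\end{proof}

\subsection{The Tilted Measure}

Condition on $Z_1,\dots,Z_n$, and assume that both treatment groups have at least $cn$ units. The complementary event has exponentially small probability, and the conditional risk on it is bounded.

\begin{lemma}\label{lem:tilt}
Let $s>2$. Suppose that one of the following holds:
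\begin{enumerate}
\item[(i)] $nr^d\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, and $h^2\le c_1nr^{d+2}$ for a sufficiently small constant $c_1=c_1(\varepsilon)\le1$;
\item[(ii)] $r=\rho$ and $h=n^{-1/d}$.
\end{enumerate}
Then
$$
\EE\Big(\int\psi\,d\nu-\langle\psi,f+G\rangle\Big)^2\le C\big(n^{-1}+\rho^{2s}\|G\|_\infty^2\big).
$$
\end{lemma}

\begin{proof}
In both cases $(h/r)^2\le\min(1,nr^d)$. By \eqref{eq:L},
\begin{equation}\label{eq:moments}
\|G\|_\infty\le C,\qquad\sup_y\int|L(x,y)|\,dx\le C,\qquad\sup_x\EE\hat G(x)^2\le C .
\end{equation}
We also use $\|\phi_Q\|_\infty\le C\rho^{-d/2}$ and $0\le\hat g\le2/\kappa$. The latter holds because each factor in the definition of $\hat g$ lies in $[0,1-\kappa/(4M)]$.

\emph{Step 1: the tilt is used with high probability.} We have $\EE\hat\Sigma_Q\succeq\kappa I$ and $m\rho^d\asymp\log^4n$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$, all cubes satisfy
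\begin{equation}\label{eq:good}
\hat\Sigma_Q\succeq\kappa I/2,\qquad P_l(Q)\le2M\rho^d\quad(l=1,3,4).
\end{equation}
On this event $|\xi|(Q)\le C\rho^d\|\hat G\|_\infty$, and hence $\|v\|_\infty\le C\|\hat G\|_\infty$. So Step 4 of the algorithm uses the tilt whenever \eqref{eq:good} holds and $\|\hat G\|_\infty\le c_2$, for a suitable constant $c_2$. Call this event $\Ecal$.

In case (ii), \eqref{eq:L} and \eqref{eq:good} give $\|\hat G\|_\infty\le C(h/\rho)^2\to0$. In case (i), let $k=\lceil2/\varepsilon\rceil+1$. The probability that some dyadic cube of side $r$ contains $k$ or more units of the first group is at most $r^{-d}(Mnr^d)^k\le C/n$. If no cube does, then
$$\|\hat G\|_\infty\le Ck(h/r)^2/(nr^d)\le Ckc_1\le c_2$$
for small $c_1$. Hence $\PP(\Ecal^c)\le C/n$. The error to be bounded is always $O(1)$, so $\Ecal^c$ contributes at most $C/n$.

\emph{Step 2: the bias of $\hat g$.} Fix $x$. Before clipping, $\hat f_l(x)$ is bounded by $C\rho^{-d}$, and its mean is within $C\rho^\beta$ of $f(x)$ by Lemma~\ref{lem:reg}(ii). Bernstein's inequality shows that it is clipped with probability at most $2e^{-c\log^2n}$. Thus $\bar f=\EE\hat f_l$ satisfies $\|\bar f-f\|_\infty\le C\rho^\beta$. The subgroups are independent, so $\bar g=\EE\hat g$ satisfies
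$$\bar g\bar f=1-\{1-\bar f/(2M)\}^{N+1}.$$
Since $\bar f\ge\kappa/2$ and $N\ge\log^2n$, we obtain
\begin{equation}\label{eq:recip}
\|1-\bar gf\|_\infty\le C\rho^\beta .
\end{equation}

\emph{Step 3: the error decomposition.} On each $Q$, let
$$\hat\psi=\phi_Q^\top\hat\Sigma_Q^{-1}\int_Q\phi_Q\psi\,dP_4$$
be the least squares fit to $\psi$. Set $\Delta=\hat\psi-\psi$ if the conditions in \eqref{eq:good} involving the fourth group hold, and $\Delta=0$ otherwise. Then $\Delta$ depends only on the fourth group. Under those conditions the fit reproduces polynomials and is a bounded operator in the supremum norm. Lemma~\ref{lem:reg}(ii) therefore gives $\|\Delta\|_\infty\le C\rho^\alpha$.

By the definition of $v$, we have $\int\psi v\,dP_4=\int\hat\psi\,d\xi$. Hence, on $\Ecal$,
$$
\int\psi\,d\nu=\frac12\int\psi\,d(P_3+P_4)+\langle\psi,\hat G\rangle+\int\Delta\,d\xi .
$$
We bound the right side without restricting to $\Ecal$. Its first two terms have means $\langle\psi,f\rangle$ and $\langle\psi,G\rangle$, and variances $O(1/n)$ by \eqref{eq:moments}. The last term is $\Xi_1+\Xi_2+\Xi_3+\Xi_4$, where
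\begin{align*}
\Xi_1&=-\int\Delta\hat g\hat G\,(dP_3-f\,dx),& \Xi_2&=\int\Delta(1-\hat gf)(\hat G-G),\\
\Xi_3&=-\int\Delta Gf(\hat g-\bar g),& \Xi_4&=\int\Delta G(1-\bar gf).
\end{align*}
Given the other groups, $\Xi_1$ is a centered average over the third group and $\Xi_2$ is a centered average over the first. So \eqref{eq:moments} gives $\EE\Xi_1^2+\EE\Xi_2^2\le C/n$.

Given the fourth group, $\Xi_3$ is centered. Replacing one unit of the second group changes $\hat g$ on at most two cubes, and so changes $\Xi_3$ by at most $C\rho^{\alpha+d}$. The Efron--Stein inequality gives $\EE\Xi_3^2\le Cn\rho^{2\alpha+2d}\le C/n$.

Finally, \eqref{eq:recip} gives $|\Xi_4|\le C\rho^s\|G\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $U$ and $U_1$ be the averages over the controls of $W(X_i)Y_i$ and $W(X_i)$. Given the treated covariates, $U$ has mean $\int\psi\,d\nu$ and variance at most $C\|W\|_2^2/n$. Since $0\le\nu\le P_3+P_4$ and $K_h\ge0$,
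$$
\EE\|W\|_2^2\le4\Big(\|K_hf\|_2^2+\frac Mm\iint K_h^2\Big)\le C\Big(1+\frac1{nh^d}\Big).
$$
For $s>2$, under the conditions of Lemma~\ref{lem:tilt}, Lemmas~\ref{lem:bias} and~\ref{lem:tilt} give $\EE(U-\mu_{CT})^2\le C\delta_n^2$, where
\begin{equation}\label{eq:master}
\delta_n=n^{-1/2}+n^{-1}h^{-d/2}+h^s\ell_h+h^2r^{s-2}+h^2r^{b-2}\rho^s .
\end{equation}
For $s\le2$ we have $\nu=(P_3+P_4)/2$, and the same bound holds without the last two terms. Applying it to the constant response $1$ gives $\EE(U_1-1)^2\le C\delta_n^2$.

If $U_1\ge1/2$, then
$$|\hat\mu_{CT}-\mu_{CT}|\le2|U-\mu_{CT}|+2M|U_1-1|.$$
The event $U_1<1/2$ depends only on the design and has probability at most $C\delta_n^2$. On it, $\hat\mu_{CT}$ is still a convex combination of outcomes, so its conditional mean square error is at most $4M^2+\sigma^2$. The root mean square error is therefore at most $C\delta_n$.

\emph{Parts (a) and (b).} Put
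$$\lambda^*=\frac{d(d+8)}D=1+\frac{2(d-2s)}D,$$
so that $0<(\lambda^*-1)s<1/4$. Choose $\lambda\in(1,\lambda^*]$ with $\lambda<s/\alpha$. Take $r\asymp n^{-\lambda/d}$, and take $h$ to be a small multiple of
$$
n^{-2\{d-\lambda(s-2)\}/\{d(d+4)\}}.
$$
Comparing exponents shows that $h^2\lesssim nr^{d+2}$ is equivalent to $\lambda\le\lambda^*$. So Lemma~\ref{lem:tilt}(i) applies, and
$$
n^{-1}h^{-d/2}\asymp h^2r^{s-2}\asymp n^{-e(\lambda)},\qquad e(\lambda)=\frac{4+\lambda(s-2)}{d+4}.
$$
The other terms in \eqref{eq:master} are smaller. For the first, $e(\lambda)\le e(\lambda^*)=e_+<1/2$. For the third, $h/r$ is polynomially small. For the last, it suffices that $\lambda(s-b)<s$. If $b=\beta$, this is the condition $\lambda<s/\alpha$. If $b=1$, it follows from $(\lambda^*-1)s<1/4$.

Condition \eqref{eq:cond} is equivalent to $\lambda^*<s/\alpha$. When it holds, take $\lambda=\lambda^*$ to obtain (a). Otherwise take $\lambda$ close to $s/\alpha$ to obtain (b), and note that $e_+-e_1\le(\lambda^*-1)(s-2)/(d+4)<1/\{4(d+4)\}$.

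\emph{Part (c).} For $s\le2$, take $h=n^{-2/(d+2s)}$, which gives $\delta_n\le C(n^{-1/2}+n^{-e_0}\ell_h)$. For $s>2$ and $s\ge d/2$, use Lemma~\ref{lem:tilt}(ii), which gives $\delta_n\le C\{n^{-1/2}+n^{-s/d}(\log n)^C\}$. In both cases the logarithms are absorbed when $s>d/2$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:weak}}

Both theorems follow from one inequality, in which $a$ is the height of the treated density on part of the cube.

\begin{lemma}\label{lem:lower}
There are constants $c>0$ and $C_*\ge1$ with the following property. Suppose that $0<r\le1/4$, $h>0$ and
$$
r^\beta\le a\le1,\qquad C_*nar^{d+2}\le h^2\le r^2 .
$$
Suppose also that either $a=1$, or $\kappa=0$ and $M$ exceeds a constant depending only on $d$ and $\beta$. Then
$$
R_n^+(\Fcal^\kappa)\ge c\min\big\{a^{1/2}n^{-1}h^{-d/2},\ h^2r^{s-2}\big\}.
$$
\end{lemma}

\begin{proof}
Fix a nonnegative weighting rule, and let $R$ be its maximal root mean square error over $\Fcal^\kappa$. Since $h^2r^{s-2}\le r^s\le a$, we may assume $R\le a$. Put $t=h/r\le1$. The constants $C$ below do not depend on $C_*$.

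\emph{Step 1: a family of densities.} Place $\lfloor1/(4r)\rfloor^d$ disjoint cubes $Q$ of side $r$, with centers $z_Q$, in $\Omega_0=[0,1/4]^d$. Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$ and compact support in $(-1/2,1/2)^d$. With $u=(x-z_Q)/r$, define the $\mathbb R^{d+2}$-valued functions
$$
\eta_Q(x)=\chi(u)\,(t^2-|u|^2,\ 2u,\ -1),\qquad\varphi_Q(x)=\chi(u)\,(1,\ u,\ |u|^2).
$$
Writing $u'=(y-z_Q)/r$, their inner product is
$$
k_Q(x,y)=\eta_Q(x)^\top\varphi_Q(y)=\chi(u)\chi(u')\,(t^2-|u-u'|^2).
$$
Put $\bar k_Q(x)=\int k_Q(x,y)\,dy$. Then
\begin{gather}
k_Q(x,y)\le t^2\,\mathbf 1\{x,y\in Q,\ |x-y|\le h\},\label{eq:sign}\\
|\bar k_Q|\le Cr^d\,\mathbf 1_Q,\qquad\sum_Q\int k_Q(x,x)\,dx\ge c_3t^2 .\label{eq:diag}
\end{gather}

Fix a smooth probability density $\zeta$ on $\Omega$ that vanishes on $\{x_1\le1/2\}$. For $\theta=(\theta_Q)$ with $\theta_Q\in[-1,1]^{d+2}$, let
$$
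f_\theta=a+(1-a)\zeta+\delta\sum_Q\theta_Q^\top\Big(\varphi_Q-\zeta\int\varphi_Q\Big),\qquad\delta=c_4r^\beta .
$$
This function integrates to one. The last term has $\beta$-H\"older norm at most $Cc_4$ and supremum norm at most $Cc_4a$. For small $c_4$, every $f_\theta$ is therefore a treated density allowed in $\Fcal^\kappa$, and
$$
f_\theta\ge a/2,\qquad\zeta/f_\theta\le C,\qquad f_\theta\le2a\ \text{ on }\{x_1\le1/2\}.
$$
Let $\EE_\theta$ denote expectation over the design under $f_\theta$. We give the control outcomes independent $N(0,\sigma^2)$ errors.

\emph{Step 2: consequences of the risk bound.} Taking $\mu=0$ gives
\begin{equation}\label{eq:var}
\EE_\theta\sum_iw_i^2\le R^2/\sigma^2 .
\end{equation}
The weights do not depend on the outcomes, so the bias at a response function $\mu$ is the linear functional
$$B_\theta(\mu)=\EE_\theta\sum_iw_i\mu(X_i)-\langle\mu,f_\theta\rangle.$$
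Hence $|B_\theta(\mu)|\le R\|\mu\|_{\alpha,\mathcal H}/M$. Apply this to a fixed smooth function that is at least $\mathbf 1_{\Omega_0}$ and vanishes on $\{x_1\ge1/2\}$. Since $w_i\ge0$ and $R\le a$,
\begin{equation}\label{eq:mass}
\EE_\theta\sum_iw_i\mathbf 1\{X_i\in\Omega_0\}\le Ca .
\end{equation}
Next, any sum of the components of the $\eta_Q$, with arbitrary signs, has $\alpha$-H\"older norm at most $Cr^{-\alpha}$. Applying $B_\theta$ componentwise and choosing the signs gives, for every $\theta$,
\begin{equation}\label{eq:l1}
\sum_Q\|B_\theta(\eta_Q)\|_1\le CRr^{-\alpha}.
\end{equation}

\emph{Step 3: integration by parts.} The likelihood of the design is proportional to $\prod_{j:Z_j=1}f_\theta(X_j)$, so $B_\theta(\eta_Q)$ is a polynomial in $\theta$. Fix a smooth function $\pi\ge0$ on $[-1,1]^{d+2}$ that vanishes on the boundary and has average one. Let ${\rm Av}$ denote the average over uniformly distributed $\theta$. By \eqref{eq:l1},
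\begin{equation}\label{eq:parts}
\begin{split}
\Gamma&:={\rm Av}\sum_Q\pi(\theta_Q)\,{\rm div}_{\theta_Q}B_\theta(\eta_Q)\\
&=-{\rm Av}\sum_Q\nabla\pi(\theta_Q)^\top B_\theta(\eta_Q)\ \ge\ -CRr^{-\alpha}.
\end{split}
\end{equation}

\emph{Step 4: the sign constraint.} Differentiate the likelihood, and use that $\zeta$ vanishes on $Q$. This gives
$$
\frac1\delta\,{\rm div}_{\theta_Q}B_\theta(\eta_Q)=\EE_\theta\sum_{i,j}w_iZ_j\,\frac{k_Q(X_i,X_j)-\zeta(X_j)\bar k_Q(X_i)}{f_\theta(X_j)}-\int k_Q(x,x)\,dx .
$$
Let $N_i$ be the number of treated units in $\Omega_0$ within distance $h$ of $X_i$. Because $w_i$, $\pi$ and $f_\theta$ are nonnegative, we may replace $k_Q$ in the double sum by its upper bound \eqref{eq:sign}. Summing over $Q$ and using \eqref{eq:diag} and \eqref{eq:mass} yields
$$
\frac\Gamma\delta\le\frac{Ct^2}a\,\sup_\theta\EE_\theta\sum_iw_iN_i+Cnar^d-c_3t^2 .
$$
Given that unit $i$ is a control at $X_i$, the count $N_i$ is binomial with mean at most $Cnah^d$. Moreover, $nah^d\le nar^d\le1$. Hence $\EE_\theta\sum_i(1-Z_i)N_i^2\le Cn^2ah^d$. By Cauchy--Schwarz and \eqref{eq:var},
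$$
\EE_\theta\sum_iw_iN_i\le CRn(ah^d)^{1/2}.
$$
Combining these bounds with \eqref{eq:parts}, we obtain
$$
c_3t^2\le Ct^2R\,n\,a^{-1/2}h^{d/2}+Cnar^d+CRr^{-s}.
$$
Since $t^2\ge C_*nar^d$, the middle term is at most $c_3t^2/3$ when $C_*$ is large. One of the other two terms is then at least $c_3t^2/3$. This gives either $R\ge ca^{1/2}n^{-1}h^{-d/2}$ or $R\ge ct^2r^s=ch^2r^{s-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f=1$ and Gaussian errors, and consider a rule with maximal error $R\le1/2$. The response $\mu=1$ forces $\EE\sum_iw_i\ge1/2$, so $\EE\sum_iw_i^2\ge1/(4n)$. The response $\mu=0$ then gives $R\ge\sigma/(2\sqrt n)$. This proves the first assertion when $s\ge d/2$. For $s<d/2$, Lemma~\ref{lem:lower} with $a=1$ and $h=r=n^{-2/(d+2s)}$ gives the bound $cn^{-e_0}$.

For $2<s<d/2$, take
$$
a=1,\qquad r=n^{-(d+8)/D},\qquad h^2=C_*nr^{d+2}.
$$
Since $d(d+8)>D$, we have $nr^d\to0$, so $h\le r$ for large $n$. Both terms in Lemma~\ref{lem:lower} are of order $nr^{d+s}=n^{-e_+}$.
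\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Put $D'=D+(d+2)\beta$, and take
$$
r=n^{-(d+8)/D'},\qquad a=r^\beta,\qquad h^2=C_*nr^{d+2+\beta}.
$$
The hypothesis implies $s<(d+\beta)/2$, so
$$(d+8)(d+\beta)-D'=2d+6\beta-4s>0.$$
Thus $nar^d\to0$, and $h\le r$ for large $n$. Both terms in Lemma~\ref{lem:lower} are of order $nr^{d+s+\beta}=n^{-e_2}$. Finally, $e_2<1/2$ is equivalent to $2(d+2)s<d(d+2)+(d-10)\beta$, which is the hypothesis.
\end{proof}

\end{document}
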